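# When a Satisfiability Layer Becomes a Computer: A Dichotomy for Multi-Set Sinkhorn

Claude

*Autonomous unpublished manuscript*

## Abstract

The LinSAT layer imposes positive linear constraints on a network's output by cycling Sinkhorn steps over several sets of marginals. We ask what this iteration can compute. For packing constraints we give a complete classification by the allowed coefficients and the number of constraints per variable. If all nonzero coefficients are equal, or each variable occurs in at most two constraints, the iteration converges to a unique stationary point at a polynomial rate. In every other case it can simulate arbitrary polynomial-space computation. Then i) deciding whether its output converges to a feasible point is PSPACE-hard; ii) a convergent run on $k$ constraints can stay infeasible for $2^{\Omega(k/\log k)}$ sweeps; iii) finding a stationary point to constant accuracy is PPAD-complete. Any two distinct positive rational coefficients suffice, however close they are.

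## 1 Introduction

A constraint layer is useful only if its iteration reaches the feasible set. LinSAT (Wang et al., 2023) turns each positive linear constraint into a set of marginals and applies one Sinkhorn step to each set in turn. Its authors state a polynomial convergence rate and give an entropic formulation for binary weights. They leave the formulation for general weights open.

The step has an unusual feature. It *measures* a constraint using the coefficients, but it *corrects* the odds of all variables in that constraint by the same factor. Two constraints that share a variable can therefore influence each other unequally. This paper determines how much computational power the asymmetry creates.

We study packing constraints $\mathbf A\mathbf x\le\mathbf b$, which should be the most benign case. They are always feasible and, as we show, the iteration always has a stationary point. Table 1 summarizes the answer.

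**Table 1.** LinSAT on packing constraints.

| Nonzero coefficients | Constraints per variable | Convergence | Stationary point |
|---|---|---|---|
| one value | any number | always, polynomial rate | unique |
| arbitrary | at most 2 | always, dimension-free linear rate | unique |
| any two values | 3 allowed | **PSPACE-hard to decide** | **PPAD-complete to find** |

**Our contributions are:**

1) We prove the dichotomy in Table 1. It shows that the published guarantee does not hold for general weights, and it gives a replacement for arbitrary weights at degree two, which covers generalized assignment constraints.

2) We show that LinSAT simulates networks of smooth dynamical units. The main new component is an amplifier that turns any mismatch between two coefficients into an almost perfect one-way coupling.

3) We give a complexity-theoretic answer to the formulation question. In general the layer defines an equilibrium problem, which has no polynomial-time reduction to local optimization unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$.

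## 2 Related Work

**Sinkhorn Scaling and Entropic Projections.** Cyclic entropic projections converge on feasible finite systems (Csiszár, 1975), and Chakrabarty & Khanna (2021) give rates for matrix scaling. Convergent methods for weighted constraints go back to Darroch & Ratcliff (1972), who put the coefficients in the exponents of the update. Recent results include Peyré (2026) and Langbridge et al. (2026). These methods solve convex programs. Our equal-coefficient case uses the same classical argument and is included to complete the classification. Our degree-two argument is related to the contraction of the matching recursion in Bayati et al. (2007).

**Linear Constraint Layers.** The closest work is Wang et al. (2023). GLinSAT (Zeng et al., 2024) replaces their iteration by accelerated gradient descent on an entropic dual. Yang et al. (2026) use Euclidean projection and report larger violations for LinSAT in experiments. A similar measure-and-correct asymmetry occurs in the iterative proportional updating heuristic of Ye et al. (2009). We know of no earlier classification or hardness theorem for the LinSAT iteration.

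**Computational Power of Iterative Methods.** PSPACE-hardness is known for predicting the simplex method (Fearnley & Savani, 2015), $k$-means (Roughgarden & Wang, 2016) and online gradient descent (Chatziafratis et al., 2019). We borrow two ideas from analog computation: a two-phase clock (Branicky, 1995), and decreasing weights that suppress backward influence (Šíma & Orponen, 2003). Weights cannot decrease all the way around a feedback loop, and our amplifier removes this obstacle.

## 3 Methodology

Sec. 3.1 writes the layer as a dynamical system, Sec. 3.2 states the dichotomy, and Sec. 3.3 presents the simulation theorem behind its hard side.

### 3.1 Preliminaries: LinSAT on Packing Constraints

An instance has $k$ constraints $\sum_j a_{\eta j}x_j\le b_\eta$ on $l$ variables, with $a_{\eta j}\ge0$, $b_\eta>0$ and $A_\eta=\sum_j a_{\eta j}>0$. It also has scores $\lambda_j>0$, which equal $\exp((y_j-\beta)/\tau)$ in the notation of Wang et al. Inputs are rational and the iteration is exact. Let $I(j)=\{\eta:a_{\eta j}>0\}$. The *degree* is $\max_j|I(j)|$.

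We use their Algorithm 2 with one dummy column per constraint, leaving columns of weight zero untouched. Its two-row matrix has columns $(x_j,1-x_j)$ and dummy columns $(s_\eta,1-s_\eta)$. Constraint $\eta$ has column weights $a_{\eta j}$, dummy weight $b_\eta$, and row marginals $(b_\eta,A_\eta)$.

A step multiplies the odds of all participating columns by one number. Hence, with $\sigma(u)=1/(1+e^{-u})$, every iterate has the form
$$
x_j=\sigma\Big(\log\lambda_j+\sum_{\eta\in I(j)}\theta_\eta\Big),\qquad s_\eta=\sigma(\theta_\eta).
$$
Define $r_\eta=\sum_j a_{\eta j}x_j/b_\eta+s_\eta$. Step $\eta$ is
$$
\theta_\eta\leftarrow\theta_\eta-\log r_\eta+\log\Big(1+\frac{b_\eta}{A_\eta}(1-r_\eta)\Big).\tag{1}
$$
A *sweep* performs steps $1,\dots,k$. We start at $\theta=0$ and write $\theta(n),\mathbf x(n)$ for the state after $n$ sweeps.

Call $\theta$ *$\varepsilon$-stationary* if $|r_\eta-1|\le\varepsilon$ for all $\eta$, and *stationary* if this holds with $\varepsilon=0$. The stationary points are exactly the fixed points of a sweep, and they satisfy $\mathbf A\mathbf x<\mathbf b$. We measure the data by a number $K\ge2$ such that
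$$
1/K\le\lambda_j\le K,\qquad A_\eta/b_\eta\le K,\qquad a_{\eta j}/b_\eta\ge1/K\ \text{ whenever }a_{\eta j}>0.
$$

### 3.2 The Dichotomy

**Theorem 3.1.** *Fix a nonempty set $R$ of positive rationals and an integer $d\ge1$. Consider instances of degree at most $d$ whose nonzero coefficients lie in $R$.*

**(a)** *Suppose $|R|=1$ or $d\le2$. Then $\theta(n)$ converges to the unique stationary point $\theta^*$, and an $\varepsilon$-stationary iterate occurs within $\mathrm{poly}(k,l,K,1/\varepsilon)$ sweeps. If $d\le2$, then with $\Lambda=2K^2$,*
$$\|\theta(n)-\theta^*\|_\infty\le 4(1-\Lambda^{-9})^n\log\Lambda .$$

**(b)** *Suppose $|R|\ge2$ and $d\ge3$.*

1. *Even for $K\le\mathrm{poly}(k)$, it is PSPACE-hard to distinguish two cases: $\mathbf x(n)$ converges to a strictly feasible point, or every $\mathbf x(n)$ with $n\ge2$ violates some constraint by a factor of at least $1+1/\mathrm{poly}(k)$.*
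2. *There are instances with $l=O(k)$ and $K\le\mathrm{poly}(k)$ on which $\theta(n)$ converges, but $\mathbf x(n)$ is infeasible for all $2\le n\le2^{\Omega(k/\log k)}$.*
3. *For some constants $K$ and $\varepsilon>0$, finding an $\varepsilon$-stationary point is PPAD-complete.*

Part (a) is proved in Appendix A, and part (b) in Secs. 4 and 5. Scaling $(\mathbf A,\mathbf b)$ leaves (1) unchanged. So for (b) we assume $d=3$ and $R=\{1,\rho\}$, with $\rho>1$ fixed.

**Discussion of the Published Guarantee.** Theorem 3.2 and Corollary 3.5 of Wang et al. measure error against the marginal set currently being visited. The layer needs all sets to be matched simultaneously, and (b1) refutes that reading. The gap is in the second identity of their Lemma 3.4, where the weights defining the divergence change from one set to the next.

For equalities a failure is easy to see. With equal scores, the system $x_1+x_2=1$, $x_1+3x_2=3/2$ keeps $x_1=x_2$ forever. Packing constraints have no such obstruction, since a stationary point exists (Lemma A.1). The three applications in Wang et al. use 0/1 coefficients, so our negative results do not concern them.

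### 3.3 Simulating Dynamical Systems with LinSAT

Fix $\delta\in(0,1/100]$ and a finite library of $C^1$ functions, each from some $\mathbb R^q$ to $[0,1]$. A *cell system* has $N$ cells. Cell $g$ has a library function $f_g$ whose arguments are signals of cells, a rational rate $h_g>0$, and a rational initial signal $z_g^0\in[0,1]$. Each signal is used as an argument at most $Q$ times, where $Q\ge2$. Constants may depend on $\rho$, $\delta$ and the library.

**Theorem 3.2 (Simulation).** *There is a constant $c\ge1$ with the following property. From a cell system with all $h_g\le Q^{-c}$, one can construct in polynomial time an instance of degree at most 3 with nonzero coefficients in $\{1,\rho\}$, $k,l=\Theta(N\log Q)$ and $K=\mathrm{poly}(1/\min_g h_g)$. Each cell has a readout $z_g$, an affine function of one $e^{\theta_\eta}$, such that:*

*(i) $|z_g(2)-z_g^0|\le\delta$, and for all $n\ge2$,*
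$$z_g(n+1)=(1-h_g)z_g(n)+h_g\big(f_g(z(n))+e_g(n)\big),\qquad|e_g(n)|\le\delta.$$

*(ii) If for all large $n$ every $f_g$ is constant within sup-distance $\delta$ of its current argument, then $\theta(n)$ converges.*

*(iii) If $n\ge2$ and $z_g(n+1)\le z_g(n)-h_g/4$, then $\mathbf x(n)$ violates a constraint by a factor of at least $1+h_g/10$.*

**Theorem 3.3 (Steady States).** *For fixed $Q$ there is also a polynomial-time construction, with the same degree and coefficients and with constants $K,\varepsilon$, in which every $\varepsilon$-stationary point has readouts satisfying $|z_g-f_g(z)|\le\delta$ for all $g$.*

The proofs are in Appendices B–D, and the idea is as follows. When all variables are small, a step approximately replaces a number by the reciprocal of a polynomial in other numbers. Constraints with decreasing right-hand sides can then evaluate $f_g$.

The result must be passed back to a constraint with a large right-hand side. For this we use a path along which the scale grows by a factor $\mu\in(1,\rho)$ at each node. Each node gives its predecessor coefficient $\rho$ and its successor coefficient 1. Their relative influences are $\rho:\mu$, so information flows forward while the scale grows exponentially.

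## 4 Case Study I: Polynomial-Space Computation

### 4.1 Problem Background

Let $\Psi:\{0,1\}^q\to\{0,1\}^q$ be a NAND circuit of depth $\Delta$. It is PSPACE-hard to decide whether some iterate $\Psi^i(0)$ has first bit 1, because $\Psi$ can update the configuration of a space-bounded Turing machine.

### 4.2 Network Design Details

Take $\delta=1/100$. Let $S:\mathbb R\to[0,1]$ be smooth, with $S=0$ on $(-\infty,1/3]$ and $S=1$ on $[2/3,\infty)$. We name cells by their signals.

**Clock.** There are four cells $c_1,\dots,c_4$, started at $(3/4,1/2,1/4,1/2)$. Put $Z=(c_1-\frac12)+\mathrm i(c_2-\frac12)$ and define
$$
(f_1-\tfrac12)+\mathrm i(f_2-\tfrac12)=\tfrac12S(4|Z|)\,e^{\mathrm i\pi/3}Z/|Z|,\qquad f_3=1-f_1,\quad f_4=1-f_2,
$$
where the first right-hand side is 0 at $Z=0$. Let $E_\pm=S(\pm10\operatorname{Re}Z)$.

**Logic.** There are registers $U_1,\dots,U_q$ and $V_1,\dots,V_q$. Each NAND gate is a cell with function $1-S(u)S(v)$, and the circuit reads $U$. If $O_i$ is its $i$th output, set
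$$
f_{V_i}=E_+S(O_i)+(1-E_+)S(V_i),\qquad f_{U_i}=E_-S(V_i)+(1-E_-)S(U_i).
$$

**Halting.** One more cell $Y$ has $f_Y=1-(1-S(U_1))(1-S(3Y))$. Multiply every other function by $1-S(Y)$.

All cells outside the clock start at 0 and have rate $h=\min(\delta,Q^{-\lceil c\rceil})$, where $Q=O(N)$. Put $T=\lceil3/h\rceil$. The clock has rate $h'=1/(4(\Delta+1)T)\le h$. Apply Theorem 3.2, which gives $K\le\mathrm{poly}(k)$.

### 4.3 Proof of Theorem 3.1(b1) and (b2)

We first analyze the run for as long as $Y\le1/3$, so that the extra factor equals 1.

**The clock rotates.** We claim $\big||Z|-\frac14\big|\le2\delta$ throughout. This holds initially. Rotate coordinates so that the current $Z$ is positive. By (i), the next value has real part within $2\delta-(2-\sqrt2)\delta h'$ of $1/4$, and imaginary part in $[0.41h',0.45h']$. Its modulus exceeds its real part by at most $0.45h'^2\le0.45\delta h'$. This proves the claim, and shows that the argument increases by between $h'$ and $2h'$.

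Split time into half-turns according to the sign of $\operatorname{Re}Z$. The initial argument is within $0.07$ of zero, and $E_\pm=1$ when $Z$ is within angle $\pi/3$ of $\pm1$. So in each positive half-turn, $E_-=0$ throughout and $E_+=1$ for at least $1/(4h')=(\Delta+1)T$ consecutive steps. Negative half-turns behave symmetrically.

**The output is infeasible.** The vector $(f_1-c_1,f_2-c_2)$ has angular component $\sqrt3/4$, so one of its coordinates exceeds $0.3$ in absolute value. By (i), $|c_1+c_3-1|$ and $|c_2+c_4-1|$ stay at most $2\delta$. Hence at every step some clock signal falls by at least $(0.3-3\delta)h'>h'/4$. By (iii), $\mathbf x(n)$ violates a constraint by a factor $1+h'/10$.

**Each turn applies $\Psi$.** Say a cell *holds* a bit $v$ if its signal is within $1/4$ of $v$. By (i), a cell holding $v$ keeps it while its function equals $v$. Any cell holds $v$ after its function has equalled $v$ for $T$ steps.

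Suppose $U$ holds the word $u$ when a positive half-turn begins. It keeps $u$ because $E_-=0$. After $\Delta T$ steps the circuit outputs hold $\Psi(u)$. By the end of the window in which $E_+=1$, so does $V$. From then on $S(O_i)$ and $S(V_i)$ agree, so $V$ keeps this word. In the negative half-turn $V$ is frozen, and $U$ acquires $\Psi(u)$ in the same way. A bit of $U$ that already agrees with $V$ is held throughout.

**The two cases.** While $U_1$ holds 0 we have $Y\le\delta$. If no iterate has first bit 1, the clock therefore runs forever and every $\mathbf x(n)$, $n\ge2$, has the stated violation.

Otherwise $Y$ eventually exceeds $1/3$. If it did not, $U_1$ would hold 1 for an entire half-turn, forcing $Y\ge3/4$. Once $Y>1/3$ we have $f_Y=1$ forever, and eventually $Y\ge3/4$. Every function is then constant within distance $\delta$ of its argument. By (ii), $\theta(n)$ converges. Its limit is stationary and thus strictly feasible. This proves (b1).

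For (b2), let $\Psi$ be a binary counter of size $O(q)$ whose first bit is the most significant. The output is infeasible for at least $2^{q-1}-1$ turns, and $k=O(q\log q)$. ∎

## 5 Case Study II: Stationary Points as Equilibria

### 5.1 Problem Background

In Pure-Circuit, every node is the output of exactly one gate, and cycles are allowed. The task is to assign values in $\{0,1,\bot\}$ subject to the following rules.

- NOT negates an input in $\{0,1\}$.
- NOR outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- PURIFY has two outputs, at least one of them in $\{0,1\}$. Both equal the input if it is in $\{0,1\}$.

This problem is PPAD-complete even when each node is the input of exactly one gate (Deligkas et al., 2022, Corollary 2.3).

### 5.2 Proof of Theorem 3.1(b3)

Use one cell per node, so $Q=2$. Take $1-S(u)$ for NOT and $(1-S(u))(1-S(v))$ for NOR. For the outputs of PURIFY take $S(3u)$ and $S(u)$. Apply Theorem 3.3 with $\delta=1/100$.

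Given an $\varepsilon$-stationary point, compute each readout to accuracy $\delta$. Decode values at most $0.1$ as 0, values at least $0.9$ as 1, and the rest as $\bot$. Whenever the decoded inputs prescribe an output bit, the corresponding function equals that bit exactly, so the output decodes correctly. For every real $u$, either $S(u)=0$ or $S(3u)=1$. Thus PURIFY is satisfied as well. This proves hardness, and membership is shown in Appendix D. ∎

## 6 Conclusion and Outlook

On packing constraints, LinSAT converges when there is one coefficient value or at most two constraints per variable. Relaxing both conditions makes it capable of polynomial-space computation.

These are worst-case results. The hard instances use very small scores and right-hand sides, and the polynomial exponents deteriorate as $\rho\to1$. We have not shown that exact convergence can be decided in PSPACE. That question remains open, as does the behavior on random weighted instances.

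## A Proof of Theorem 3.1(a)

**Lemma A.1.** *A stationary point exists, and every stationary point satisfies $\|\theta\|_\infty\le d^2\log\Lambda$.*

*Proof.* Clip the map $\theta\mapsto\theta+\mathbf 1-r(\theta)$ to a centered cube of radius greater than $d^2\log\Lambda$. Brouwer's theorem gives a fixed point. There, $\theta_\eta\le0$ implies $r_\eta\ge1$, and $\theta_\eta>0$ implies $r_\eta\le1$. Stationary points have the same two properties. It suffices to derive the bound from them, because the fixed point is then interior and hence stationary.

If $\theta_\alpha>0$, then $x_j\le Ke^{-\theta_\alpha}$ for every variable in constraint $\alpha$. If $\theta_\eta\le0$, some variable in constraint $\eta$ has $x_j\ge1/(2K)$. All $\alpha\in I(j)$ then have $e^{\theta_\alpha}\le\Lambda$, so $1/(2K)\le Ke^{\theta_\eta}\Lambda^{d-1}$. Thus $e^{\theta_\eta}\ge\Lambda^{-d}$ for all $\eta$.

Now suppose $e^{\theta_\eta}>\Lambda$, and take any variable in constraint $\eta$. It has $x_j\le1/2$, and
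$$K^{-1}e^{\theta_\eta}\Lambda^{-d(d-1)}\le \frac{x_j}{1-x_j}\le2Ke^{-\theta_\eta}.$$
This gives the upper bound. ∎

Fix a constraint, drop its index, and write $H=A+b$ and $P=br$.

**Degree at most two.** Put
$$\omega_j=\frac{H\,a_jx_j(1-x_j)}{P(H-P)},\qquad\omega_0=\frac{H\,b\,s(1-s)}{P(H-P)}.$$
Concavity of $u(1-u)$ gives $\omega_0+\sum_j\omega_j\le1$. The differential of (1) is
$$\Big(1-\omega_0-\sum_j\omega_j\Big)d\theta_\eta-\sum_j\omega_j\sum_{\alpha\in I(j)\setminus\{\eta\}}d\theta_\alpha .$$
For $d\le2$ its coefficients have $\ell_1$ norm at most $1-\omega_0$.

The cube of radius $4\log\Lambda$ around a stationary point $\theta^*$ contains 0. On it,
$$\omega_0\ge\frac{4s(1-s)}{1+K}\ge \frac{e^{-|\theta_\eta|}}{1+K}\ge\Lambda^{-9}.$$
Each step therefore preserves the cube, and each sweep multiplies the sup-distance to $\theta^*$ by at most $1-\Lambda^{-9}$. This holds for every stationary point, which proves uniqueness. The residual bound follows because $\log r_\eta$ is 2-Lipschitz in the sup norm.

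**One coefficient.** Scale it to 1, so that $1/K\le b_\eta\le K$. The function
$$\Phi(\theta)=\sum_j\log\Big(1+\lambda_je^{\sum_{\eta\in I(j)}\theta_\eta}\Big)+\sum_\eta b_\eta\log(1+e^{-\theta_\eta})$$
is positive and strictly convex, with $\partial_\eta\Phi=b_\eta(r_\eta-1)$. By Lemma A.1 it has a unique minimizer, and hence compact sublevel sets.

By Jensen's inequality, adding $u$ to $\theta_\eta$ changes $\Phi$ by at most $H\log(1+\frac PH(e^u-1))-bu$. For the step (1), this bound equals
$$-H\,\mathrm{KL}\big(\mathrm{Ber}(b/H)\,\|\,\mathrm{Ber}(P/H)\big)\le-2(P-b)^2/H\le-(r-1)^2/K^2,$$
using Pinsker's inequality. Since $\Phi(0)\le(k+l)K$, the squared residuals before all steps sum to at most $(k+l)K^3$. So the steps tend to zero and every limit point is stationary.

Within $1+(k+l)K^3/\varepsilon_1^2$ sweeps, some sweep has all these residuals at most $\varepsilon_1$. For $\varepsilon_1\ll1/(kK)$, its steps have size $O(K\varepsilon_1)$ and its endpoint is $O(kK\varepsilon_1)$-stationary. ∎

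## B Embedding Reciprocal Networks in LinSAT

A *reciprocal network* has ordered nodes $\eta$ with budgets $B_\eta>0$, and terms $j$ with masses $m_j>0$. Term $j$ lies on a set $I(j)$ of one to three nodes, with coefficients $a_{\eta j}\in\{1,\rho\}$. Every node lies in a term. Its step is
$$
t_\eta\leftarrow1\Big/\sum_{j:\,\eta\in I(j)}T_{\eta j}(t),\qquad T_{\eta j}(t)=\frac{a_{\eta j}m_j}{B_\eta}\prod_{\alpha\in I(j)\setminus\{\eta\}}t_\alpha.\tag{2}
$$
Given offsets $c_\eta\ge0$, define a start state recursively by
$$
1/t^0_\eta=c_\eta+\sum_{j:\,\eta=\max I(j)}T_{\eta j}(t^0).\tag{3}
$$
Let $M\ge2$ bound the offsets, the number of terms per node, and $2^{\text{depth of (3)}}$. Assume also that all masses, budgets and $t_\eta^0$ lie in $[1/M,M]$.

Distances between states and between steps are taken in the coordinates $\log t$. The $C^1$ distance bounds both the value and the $\ell_1$ norm of the gradient.

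**Lemma B.1.** *For $\xi\in(0,1)$ there is an explicit instance of degree at most 3, with nonzero coefficients in $\{1,\rho\}$ and $K=\mathrm{poly}(M/\xi)$. It has a constraint for each node $\eta$, followed by a helper $\eta^*$ for each node. In coordinates $t$ proportional to $e^\theta$:*

1. *After two sweeps, $t_\eta$ is within $\xi$ of $t^0_\eta$, and $t_{\eta^*}$ is within $\xi$ of $1/t_\eta$.*
2. *When all coordinates lie in $[1/M,M]$, step $\eta$ is within $\xi$ of (2) in $C^1$, and step $\eta^*$ is within $\xi$ of $t_{\eta^*}\leftarrow1/t_\eta$ in $C^1$.*
3. *On that box, $(\mathbf A\mathbf x)_\eta/b_\eta$ differs by at most $\xi$ from $t_\eta/t_\eta^+$, where $t_\eta^+$ is the updated value.*

*Proof.* Let $\zeta$ be small. Implicit constants in this proof are polynomial in $M$. Put $b_\eta=\zeta^6B_\eta$, and give term $j$ a variable with score $m_j\zeta^{6-|I(j)|}$.

Let $\tilde c_\eta=c_\eta+\zeta$. For each node add a variable with score $\zeta^2B_\eta$ and coefficient 1 in both $\eta$ and $\eta^*$. It is the only variable of $\eta^*$, and $b_{\eta^*}=\tilde c_\eta\zeta^9B_\eta$. Define
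$$e^{\theta_\eta}=\zeta t_\eta,\qquad e^{\theta_{\eta^*}}=\tilde c_\eta\zeta^6t_{\eta^*}.$$
Term $j$ now has odds $\zeta^6m_j\prod_{\alpha\in I(j)}t_\alpha$, and the added variable has odds $b_{\eta^*}t_\eta t_{\eta^*}$. Whenever these odds are $O(\zeta)$, (1) gives
$$
t_\eta^+=\frac{1+O(\zeta)}{\sum_jT_{\eta j}(t)+\tilde c_\eta\zeta^3t_{\eta^*}+\zeta(1-s_\eta)},\qquad
t_{\eta^*}^+=\frac{1+O(\zeta)}{t_\eta+\tilde c_\eta\zeta^6(1-s_{\eta^*})}.
$$
On the box, the odds, the dummies and the last term of (1) are all $O(\zeta)$ in $C^1$. This proves 2 and 3 with error $O(\zeta)$.

Initially $t_\eta=1/\zeta$ and $\tilde c_\eta\zeta^3t_{\eta^*}=\zeta^{-3}$. During the first sweep all node values are at most $1/\zeta$, so $\sum_jT_{\eta j}=O(\zeta^{-2})$ and all odds are $O(\zeta^2)$. The sweep ends with
$$t_\eta=\zeta^3(1+O(\zeta)),\qquad t_{\eta^*}=\zeta^{-3}(1+O(\zeta)).$$

In the second sweep the odds remain $O(\zeta^2)$. The helper contributes $c_\eta+O(\zeta)$ to the denominator, and terms containing a later node contribute $O(\zeta^3)$. So this sweep evaluates (3). Logarithmic errors at most double at each level and gain $O(\zeta)$, which proves 1. Take $\zeta=\xi/\mathrm{poly}(M)$. ∎

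**Remark (Separate Second Rows).** The implementation described by Wang et al. also gives each constraint its own second-row entries $\bar x_{\eta j}$. Theorem 3.2, and hence (b1) and (b2), holds for this variant too.

Indeed, $x_j/\prod_{\eta\in I(j)}(e^{\theta_\eta}\bar x_{\eta j})$ is invariant and equals $\lambda_j(1+O(\zeta))$. The last term of (1) becomes $\log\big((\sum_ja_{\eta j}\bar x_{\eta j}+b_\eta(1-s_\eta))/A_\eta\big)$. The extra coordinates $(1-\bar x_{\eta j})/\zeta\in[0,1]$ therefore affect each step by $O(\zeta)$ in $C^1$. They are reset to $x_j^+/\zeta$, which is $O(\zeta)$ throughout, and $O(\zeta)$ in $C^1$ on the box. So Lemma B.1 persists, and Appendix C applies with weight 1 on these coordinates. We do not claim part (a) for this variant.

## C Proof of Theorem 3.2

### C.1 Programs for the Library

A *program* is a list of instructions $u_i\leftarrow1/p_i$. Each $p_i$ is a nonzero polynomial in the inputs and earlier values, with nonnegative rational coefficients. Its monomials are products of at most two distinct variables. Taking reciprocals twice yields copies, sums and products, so programs compute every subtraction-free rational expression.

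For each library function $f$ we construct a program computing a function $F$ such that
$$
1\le F\le2\ \text{ on }(0,\infty)^q,\qquad \|F(w)-1-f(w-\mathbf 1)\|_{C^1([1/2,3]^q)}\le\delta/2.\tag{4}
$$
In (4) only, derivatives are taken in $w$ itself.

Start by applying $w\mapsto1/(1+w)$ twice to each input. This gives $v=(1+w)/(2+w)\in(1/2,1)$, and later instructions access the input only through $v$. Both $X=v/(1+v)$ and $1-X=1/(1+v)$ are subtraction-free, and $w\mapsto X$ is a diffeomorphism onto $(1/3,1/2)$.

Express $1+f(w-\mathbf 1)$ on $[1/2,3]^q$ in the coordinates $X$, and extend it by a cutoff to a $C^1$ function $[0,1]^q\to[1,2]$. Its Bernstein polynomials are subtraction-free in $X$ and $1-X$. They converge in $C^1$, since their derivatives are Bernstein averages of difference quotients. Rounding their coefficients to rationals in $[1,2]$ gives (4). Let $D$ bound the program lengths.

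### C.2 The Network

Fix a rational $\mu\in(1,\rho)$, and let $\kappa=\rho/(\rho+\mu)>1/2$. Let $\gamma$ be a small rational constant. Coefficients equal 1 unless stated otherwise. A cell of rate $h$ has an output node, with value $w=1+z_g$, and three components.

**Gates.** Instruction $i$ is a node of budget $\gamma^i/Q$. A monomial of $p_i$ with coefficient $a$ gives a term of mass $a\gamma^i/Q$, on this node and the nodes of the monomial. Program inputs are output nodes of cells.

**Amplifier.** Call the last gate node 0, and add nodes $1,\dots,L$. Term $i$ lies on $\{i-1,i\}$ and has mass $m_i=\gamma^{D+1}\mu^{i-1}/Q$. Here $L$ is the least even integer with $m_L\ge1/\gamma$. For $1\le i<L$, node $i$ has budget $(\rho+\mu)m_i$ and coefficient $\rho$ on term $i$. Node $L$ has budget $m_L$.

**Memory.** A node of budget $1/h$, with value $t_{\rm m}$, shares a term of mass 1 with node $L$. It shares a term of mass $(1-h)/h$ with the output node, whose budget is $(1-h)/h$.

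Put all output nodes first. Then list the gates, amplifier and memory of each cell in turn. The steps (2) are
$$
\begin{aligned}
w&\leftarrow1/(t_{\rm m}+\gamma hG),&u_i&\leftarrow1/(p_i+\gamma G_i),\\
t_i&\leftarrow1/(\kappa t_{i-1}+(1-\kappa)t_{i+1}),&t_L&\leftarrow1/(t_{L-1}+t_{\rm m}/m_L),\\
t_{\rm m}&\leftarrow1/((1-h)w+ht_L).
\end{aligned}
$$
Here $G$ and $G_i$ are polynomials of degree at most two. Their coefficients are nonnegative, with sum bounded independently of $\gamma$, $h$ and $Q$.

Give the output node offset $1/(1+z^0_g)$, amplifier node $1\le i<L$ offset $(1-\kappa)t^0_{i-1}$, and all other nodes offset zero. In the start state (3), the gates then have their exact program values, $t_i^0=1/t^0_{i-1}$, and $1/t_{\rm m}^0=(1-h)w^0+ht^0_L$.

**Weights.** Put $\varphi_i=(-1)^i\log t_i$. An interior amplifier step becomes
$$\varphi_i\leftarrow\mathcal M_i(\varphi_{i-1},\varphi_{i+1}),\qquad\mathcal M_i(u,v)=\pm\log\big(\kappa e^{\pm u}+(1-\kappa)e^{\pm v}\big),$$
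with the plus sign for odd $i$. We have $\mathcal M_i(u,u)=u$, and the two partial derivatives are positive with sum 1. Fix $\kappa'\in(1/2,\kappa)$. The first derivative is at least $\kappa'$ when $|u-v|$ is below a fixed constant.

Fix $\nu\in(1,\kappa'/(1-\kappa'))$ and $c_0=(1-1/\nu)/6$. Define $W_0=1/3$ and $W_i=W_{i-1}+c_0\nu^{i-L}$. Then $W_L\le1/2$ and $W_{L-1}=W_L-c_0$. For $a\in[\kappa',1]$ and $1\le i<L$,
$$
aW_{i-1}+(1-a)W_{i+1}\le W_i-\chi,\qquad\chi=c_0\nu^{-L}\big(\kappa'-(1-\kappa')\nu\big)>0.\tag{5}
$$

**Parameters.** Choose $C\ge12$ so that all program values on inputs in $[1/2,3]$ lie in $[4/C,C/4]$. We work on the box where all coordinates lie in $[1/C,C]$. In the error estimates below, implicit constants are independent of $\gamma,Q,L,N$ and the rates. We can therefore fix a sufficiently small $\gamma$ first.

Then $L=\Theta(\log Q)$, so for a suitable $c$ the hypothesis $h\le Q^{-c}$ implies $h\le\gamma\chi$. The recursion (3) has depth at most $D+L+2$. Apply Lemma B.1 with $\xi=\gamma\min_gh_g$ and $C\le M\le\mathrm{poly}(1/\min_gh_g)$. This gives the claimed size and $K$.

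Treat the gates of a cell as one block of at most $D$ steps, and let $\hat u_i$ be their exact program values as functions of the inputs. For inputs in $[1/2,3]$, the actual LinSAT steps satisfy, in $C^1$,
$$
\begin{aligned}
\log w&\leftarrow-\log t_{\rm m}+O(\gamma h),&\log u_i&\leftarrow\log\hat u_i+O(\gamma),\\
\varphi_i&\leftarrow\mathcal M_i(\varphi_{i-1},\varphi_{i+1})+O(\gamma\chi),&\varphi_L&\leftarrow\varphi_{L-1}+O(\gamma),\\
-\log t_{\rm m}&\leftarrow\log((1-h)w+ht_L)+O(\gamma h).
\end{aligned}\tag{6}
$$

### C.3 Tracking: Parts (i) and (iii)

Let $F(n)$ be the value of a cell's function $F$ at its inputs after sweep $n$. We prove by induction on $n\ge2$ that the state lies in the box, that the last line of (6) holds as an equality of values, and that
$$
w\in[1-\delta,2+\delta],\qquad|\varphi_i-\log F(n)|\le\sqrt\gamma\,W_i\quad(0\le i\le L).\tag{7}
$$
Lemma B.1 gives the case $n=2$. Since $L$ is even, (7) implies $t_L=F(n)+O(\sqrt\gamma)$. The next output step therefore gives
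$$w(n+1)=(1-h)w(n)+h\big(F(n)+O(\sqrt\gamma)\big).$$
With (4), this proves (i) and preserves the range of $w$. It also gives $\log F(n+1)-\log F(n)=O(\gamma\chi)$.

Now measure amplifier errors from $\log F(n+1)$. After the gate block, node 0 has error $O(\gamma)\le\sqrt\gamma\,W_0$. Update the interior nodes in order. By the mean value theorem and (5), node $i$ acquires error at most
$$\sqrt\gamma\,(W_i-\chi)+O(\gamma\chi)\le\sqrt\gamma\,W_i .$$
Node $L$ acquires error at most $\sqrt\gamma\,(W_L-c_0)+O(\gamma)\le\sqrt\gamma\,W_L$. Every updated node lies in $[2/C,C/2]$, so the helpers also stay in the box. This completes the induction.

Output constraints come first and share no variables with each other. In sweep $n+1$, each of them therefore sees the values $\mathbf x(n)$. If $w$ falls by at least $h/4$, Lemma B.1(3) gives
$$(\mathbf A\mathbf x(n))_\eta/b_\eta\ge1+\frac{h}{4(2+\delta)}-\xi\ge1+\frac h{10}.$$
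This is (iii).

### C.4 Convergence: Part (ii)

Compare sweeps $n$ and $n+1$ block by block, for large $n$. The segment joining corresponding states lies in the box. On it, the arguments of each $\mathcal M_i$ differ by $O(\sqrt\gamma)$, and all inputs are within $\delta$ of their current values. By the hypothesis and (4), the logarithmic gradient of $F$ has $\ell_1$ norm at most $3\delta/2<1/4$ there.

Assign the weights below, where the constant $C'\ge1$ bounds the logarithmic gradients of all $\hat u_i$. Suppose corresponding logarithmic coordinates differ by at most $E$ times their weights. By (5), (6) and the mean value theorem, each updated coordinate differs by at most $E$ times the last column.

| Coordinate | Weight | Bound after update |
|---|---|---|
| output | $1+\sqrt\gamma\,h$ | $1+O(\gamma h)$ |
| gate other than node 0 | $3C'$ | $2C'+O(\gamma)$ |
| node 0 | $1/3$ | $1/4+O(\sqrt\gamma)$ |
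| amplifier node $1\le i<L$ | $W_i$ | $W_i-\chi+O(\gamma\chi)$ |
| node $L$ | $W_L$ | $W_L-c_0+O(\gamma)$ |
| memory | $1$ | $1+\sqrt\gamma\,h-h/6+O(\gamma h)$ |
| helper of a node of weight $W$ | $2W$ | $W+O(\gamma)$ |

The memory row uses $W_L\le1/2$ and $ht_L/((1-h)w+ht_L)\ge h/3$.

For small $\gamma$, every bound is strictly smaller than its weight, uniformly in $n$. Each coordinate is updated once per sweep. So the weighted sup norm of $\theta(n+1)-\theta(n)$ decays geometrically, and $\theta(n)$ converges. ∎

## D Stationary Points

**Proof of Theorem 3.3.** Use the gates and amplifiers of C.2 without the memory and output nodes. Node $L$ serves as the cell's output, so $z_g=t_L-1$. Convert this network using the scores and right-hand sides of Lemma B.1, omitting the helpers and their variables. Choose $\gamma$ small, which fixes $L$, and then choose $\varepsilon=\zeta$ much smaller. Constants in $O(\zeta)$ may depend on $\gamma$ and $L$.

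Take any $\varepsilon$-stationary point. No bounds on $t$ are assumed. Every variable satisfies $a_{\eta j}x_j\le2b_\eta$ in each of its constraints, which has two consequences. First, $x_j$ equals its odds up to a factor $1+O(\zeta)$. Second, the terms created by readers of a gate or of node $L$ contribute only $O(\gamma)$ to that node's $r_\eta$, because the readers' budgets are smaller by a factor $O(\gamma)$.

Each gate therefore satisfies $u_i(p_i+O(\zeta))=1+O(\gamma)$. The first two instructions for an input $w$ have $p_i\ge1$. They produce $(1+O(\gamma))(1+w)/(2+w)$, whatever $w>0$ is. Inductively, all later $p_i$ lie between positive constants. Hence $t_0=F(1+O(\gamma))$, with $F\in[1,2]$ evaluated at the cell's inputs.

Put $\ell_i=t_{i-1}t_i$. The amplifier constraints give
$$
\kappa\ell_i+(1-\kappa)\ell_{i+1}+s_i=1+O(\zeta)\quad(i<L),\qquad\ell_L+s_L=1+O(\gamma),
$$
and also $\ell_i\le1/\kappa+O(\zeta)$ for all $i$.

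Suppose $t_{i-1}$ lies between positive constants independent of $\zeta$. Then $t_i$ is bounded above, so $s_i\le\zeta t_i=O(\zeta)$. For $i<L$ we get $\kappa\ell_i\ge1-(1-\kappa)/\kappa-O(\zeta)$, so $t_i$ is also bounded below. By induction, every $s_i$ is $O(\zeta)$.

It follows that $\ell_L-1=O(\gamma)$ and
$$\ell_i-1=-\frac{1-\kappa}{\kappa}(\ell_{i+1}-1)+O(\zeta).$$
Since $\kappa>1/2$, we have $\sum_i|\ell_i-1|=O(\gamma)$ for small $\zeta$. Therefore
$$t_L=t_0\prod_{i=1}^L\ell_i^{(-1)^i}=F(1+O(\gamma)).$$
In particular all cell outputs lie in $[1/2,3]$, and (4) gives $|z_g-f_g(z)|\le\delta$. ∎

**Membership in PPAD.** Let $\varepsilon\le1/4$. Choose integers $J\ge\log(1/\varepsilon)+1$ and $J'\ge dJ+\log(4K^2)+1$, and clip $\theta\mapsto\theta+\mathbf 1-r(\theta)$ to $[-J',J]^k$. This self-map is Lipschitz and computable to any precision in polynomial time. For such maps, finding a point that moves by at most $\varepsilon$ is in PPAD (Etessami & Yannakakis, 2010).

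Take such a point. If $\theta_\eta\le-J'+1$, all variables in constraint $\eta$ are at most $1/(4K)$. Then $r_\eta\le1/2$ and the coordinate moves by at least $1/2$, a contradiction. So $\theta_\eta>-J'+1$, which forces $r_\eta\le1+\varepsilon$. If $r_\eta<1-\varepsilon$, then $\sigma(\theta_\eta)<1-\varepsilon$, so $\theta_\eta<J-1$ and the coordinate again moves by more than $\varepsilon$. The point is therefore $\varepsilon$-stationary. ∎
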